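\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\event}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Doubly-Asynchronous Value Iteration with Sampled Successors:\\
An Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-asynchronous value iteration (DAVI) backs up one random state at a time,
using $m$ random actions out of $A$ together with a best-so-far action. Each
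look-ahead still sums over all successor states, and it has been proposed to
replace this sum by a sample. For value iteration, a sample size polynomial in
the horizon $H=1/(1-\gamma)$ is enough. We show that DAVI needs
$e^{\Omega(H)}$ samples per look-ahead whenever $A/m$ exceeds an absolute
constant. With fewer samples, its policy can be suboptimal by a constant with
high probability, whichever number of iterations is chosen. This happens with
zero initialization, rewards in $[0,1]$ and uniform sampling, on an MDP with
$O(HA/m)$ states whose only cycles are at absorbing states. The cause is an
instability: an arrangement of best-so-far actions can amplify one
exponentially small error to constant size, even when the updates come in random
order. For fixed $A$, we prove an upper bound that matches the exponent up to
logarithmic factors.
\end{abstract}

\section{Introduction}
A sweep of value iteration (VI) consists of three nested loops, over states,
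actions and successor states. Asynchronous VI replaces the first loop by
sampling. Doubly-asynchronous value iteration (DAVI), due to \citet{tian}, also
replaces the second. It maximizes the look-ahead value
\begin{align}
L^v(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s') \label{eq:look}
\end{align}
over $m$ sampled actions and one remembered action. From $v_0=0$, DAVI finds a
near-optimal policy in $\tilde O(SAH/m)$ iterations, where $S$ and $A$ count the
states and actions and $H\doteq1/(1-\gamma)$. The third loop remains. In their
conclusion, \citet{tian} suggest estimating the sum in \eqref{eq:look} from
sampled successors, in exchange for some extra probability of failure.

There is good reason to expect this to work. Approximate VI, policy iteration and
modified policy iteration all turn errors of size $\sigma$ into a loss of
$O(H^2\sigma)$ \citep{neuro,scherrer}. Sampled versions of VI, including
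asynchronous ones, are analysed by \citet{haskell}. Statistically,
$\tilde O(H^3/\epsilon^2)$ samples per state-action pair determine the optimal
values to accuracy $\epsilon$ \citep{azar}.

The known negative results concern other situations. \citet{williams} showed that
asynchronous policy iteration can cycle when both the initial values and the
order of updates are chosen adversarially; see also \citet{bertsekasyu}. Their
observation that stale values can attract a policy to a bad action is the
starting point of our construction. \citet{chen} obtains non-convergence of Monte
Carlo optimistic policy iteration from non-uniform update frequencies, and
\citet{oliviers} give counterexamples for Monte Carlo exploring starts.
Q-learning can take time exponential in $H$ when its step size decays too quickly
\citep{evendar}. DAVI with uniform sampling has no adversarial order, no unequal
frequencies and no step size.

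We show that the proposal nevertheless fails. If $A/m$ and $Hm/A$ exceed an
absolute constant, DAVI needs
\begin{align}
k=\exp\Big(\Omega\big(\min\{H,\;Sm/A\}\big)\Big)
\end{align}
successor samples per look-ahead to return a $\frac14$-optimal policy on every
MDP. This holds even if the number of iterations is tuned to the MDP. For long
runs the requirement is $\exp(\Omega(Sm/A))$, already at a fixed discount.
Conversely, $k=\exp(\tilde O(A^2H/m))$ always suffices with a suitable number of
iterations. We know of no earlier example of exponential error amplification in a
tabular dynamic programming method with uniformly random updates. The main
difficulty is that a bad order of updates cannot be imposed. We build an
amplifier that works for most random orders, and we compare a cascade of these
amplifiers with oriented percolation to show that their occasional failures do
not stop the error from growing.

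The closest positive result is AsyncQVI \citep{zeng}. It also samples states,
actions and successors and remembers one action per state, and it needs only
$\tilde O(H^4/\epsilon^2)$ samples per look-ahead. Like the monotone method of
\citet{sidford}, it rejects any update that would lower a value. Such a rule has
no effect on exact DAVI started from zero, whose values never decrease. Our result
shows that once successors are sampled, this rule makes the difference between a
polynomial and an exponential sample size.

\section{Background}
An MDP $(\cS,\A,r,p,\gamma)$ has $S$ states, $A$ actions, rewards
$r(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and discount
$\gamma=1-1/H$. We write $v_\pi$ for the value of a deterministic policy $\pi$,
$v^*$ for the optimal value and $\pi^*$ for an optimal policy. A policy is
$\epsilon$-optimal if $v_\pi(s)\ge v^*(s)-\epsilon$ for all $s$. Since
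$v_\pi(s)\le L^{v^*}(s,\pi(s))$, this fails as soon as
$L^{v^*}(s,\pi(s))<v^*(s)-\epsilon$ at one state. We put
$T_\pi v(s)\doteq L^v(s,\pi(s))$. A \emph{terminal} state is an absorbing state
with reward $0$. A $\mathrm{Gamma}(\ell)$ variable is a sum of $\ell$ independent
exponential variables of mean one.

\section{Sampling successor states in DAVI}
Algorithm~\ref{alg} is DAVI with uniform sampling and with each look-ahead
estimated from $k$ fresh successors. We call $\pi_n(s)$ the \emph{incumbent} at
$s$. The estimate is exact for an action with a deterministic transition.

\begin{algorithm}[h]
\DontPrintSemicolon
Set $v_0=0$ and take a deterministic policy $\pi_0$\;
\For{$n=0,1,\dots$}{
Draw $s_n$ uniformly from $\cS$, and $\A_n$ uniformly among the $m$-subsets of $\A$\;
For each $a\in\A_n\cup\{\pi_n(s_n)\}$, draw $s'_1,\dots,s'_k$ independently from
$p(\cdot|s_n,a)$ and set
$\hat L(a)=r(s_n,a)+\frac\gamma k\sum_{i}v_n(s'_i)$\;
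Let $\pi_{n+1}(s_n)$ maximize $\hat L$, keeping $\pi_n(s_n)$ if it is a maximizer\;
Set $v_{n+1}(s_n)=\hat L(\pi_{n+1}(s_n))$ and leave all other states unchanged\;
}
\caption{DAVI with $k$ sampled successors}\label{alg}
\end{algorithm}

We mostly work in continuous time. Each state has an independent Poisson clock of
rate one and is updated when its clock \emph{rings}. Each ring carries an
independent action subset and $k$ successors for every action, whether or not they
are used. Values and incumbents are right-continuous in time. We return to
iteration counts in the proof of Theorem~\ref{thm:lower}.

\section{Error amplification}\label{sec:amp}
Theorem~\ref{thm:stage} below describes a part of an MDP, called a stage, that
turns one sudden fall in value into three much larger ones. We first fix the
parameters and define its components. Let
\begin{align}
K\doteq25,\qquad \Delta_i\doteq\tfrac1{20}\big(\tfrac32\big)^{i-1},\qquad
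G\doteq1+\sum_{i=1}^K\Delta_i=3\Delta_K+\tfrac9{10}.
\end{align}
Then $G>2500$ and $\frac3{10}\le\Delta_K/G\le\frac13$. For an absolute constant
$\kappa\ge10$, chosen in Section~\ref{sec:complexity}, let
\begin{align}
\eta\doteq\frac mA,\quad \Lambda\doteq\Big\lceil\frac\kappa\eta\Big\rceil,\quad
d\doteq\lceil\ln^2\Lambda\rceil,\quad D_i\doteq10^id,\quad g\doteq2D_K,\quad
w\doteq\Lambda^{2/3},\quad M\doteq K(80\kappa+1).
\end{align}
Thus $\kappa\le\eta\Lambda\le2\kappa$, and
$g\ll\sqrt\Lambda\ll w\ll\Lambda$ as $A/m\to\infty$.

\begin{assumption}[Parameters]\label{as}
The ratio $A/m$ is sufficiently large in terms of $\kappa$,
$H\ge4G^2\Lambda$, and $k\ge d$.
\end{assumption}

The condition on $H$ ensures that discounting a number in $[0,G]$ for up to
$4\Lambda$ steps lowers it by at most $1/G$.

\begin{definition}[Line]
A \emph{line} of length $\ell$ \emph{reading} a state $u_0$ consists of states
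$u_1,\dots,u_\ell$, where every action at $u_i$ has reward $0$ and leads to
$u_{i-1}$. Its \emph{end} is $u_\ell$. Starting from time $t$, go back to the
latest ring of $u_\ell$, from there to the latest ring of $u_{\ell-1}$, and so on.
Let $\phi(t)$ be the ring of $u_1$ so reached, or $-\infty$ if there is none.
Starting from time $z$, go forward to the next ring of $u_1$, then to the next
ring of $u_2$, and so on. Let $\alpha(z)$ be the ring of $u_\ell$ so reached.
\end{definition}

The value of the end at time $t$ is $\gamma^\ell$ times the value of $u_0$ at time
$\phi(t)$. Both $\phi$ and $\alpha$ are nondecreasing, $\alpha(z)-z$ is
$\mathrm{Gamma}(\ell)$, and
\begin{align}
\phi(t)>z\iff\alpha(z)\le t. \label{eq:dual}
\end{align}

\begin{definition}[Latch]
A \emph{latch} with gap $\Delta$ and delay $D$ reading a state $u$ is a state with
two kinds of action. One \emph{direct} action has reward $\Delta$ and leads to
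$u$. The other $A-1$ actions are \emph{detours}. They have reward $0$ and lead to
the end of a private line of length $D$ reading $u$. The latch is \emph{right} if
its incumbent is the direct action, and \emph{wrong} otherwise. A \emph{reset} is
a ring whose action subset contains the direct action.
\end{definition}

Resets occur at rate $\eta$, and a wrong latch can become right only at a reset.
Suppose that the value of $u$ suddenly falls by a little more than $\Delta$. The
end of the line still shows the old value, so the latch turns wrong. Once the fall
has passed through the line, the latch has lost about $2\Delta$.

\begin{definition}[Stage]
A \emph{stage} with scale $h$ and baseline $\beta$ reading a state $o$ consists of
\begin{itemize}[nosep]
\item three \emph{long lines}, of lengths $\Lambda,2\Lambda,3\Lambda$, reading $o$;
\item a \emph{mixer} $y_0$, all of whose actions have reward $0$ and lead to the
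end of a uniformly random long line;
\item latches $y_1,\dots,y_K$, where $y_i$ reads $y_{i-1}$ with gap $h\Delta_i$ and
delay $D_i$.
\end{itemize}
Finally, $(1-\gamma)\beta$ is added to every reward in the stage. The
\emph{output} of the stage is $y_K$.
\end{definition}

We measure a value $v$ by $(v-\beta)/h$. In these units the added reward cancels
and the gaps are $\Delta_i$. Let $x(t)$ and $y_i(t)$ be the values of $o$ and $y_i$
at time $t$. The stage is \emph{in range} if the values on the long lines lie in
$[0,1]$ and, for each $i\ge0$, the values of $y_i$ and of the line reading it lie
in $[0,1+\Delta_1+\dots+\Delta_i]$. A stage stays in range as long as
$x(t)\in[0,1]$.

\begin{definition}[Drop]\label{def:drop}
A function $x$ has a \emph{drop} at time $\tau$ if there is a right-continuous
step function $X$ on $W\doteq[\tau-3\Lambda,\tau+3\Lambda]$, with at most $M$
jumps, such that
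\begin{enumerate}[label=(\roman*),nosep]
\item $|x(t)-X(t)|\le1/G$ whenever $[t-g,t]\subseteq W$ and $X$ is constant on
$[t-g,t]$;
\item $X$ is nonincreasing on $[\tau-w,\tau+w]$ and jumps down by at least
$\frac3{10}$ at $\tau$.
\end{enumerate}
\end{definition}

For the rest of this section, fix an input $x:[0,\infty)\to[0,1]$ with a drop at
$\tau\ge7\Lambda$. Let $Z$ be the set of jumps of $X$. For $b\in\{1,2,3\}$, let
$\phi_b$ and $\alpha_b$ belong to the long line of length $b\Lambda$. The times
$\alpha_b(z)$ with $z\in Z$ are called \emph{arrivals}.

\begin{definition}[Good event]
Let $U\doteq[\tau-3\Lambda,\tau+7\Lambda]$ and $R\doteq\Lambda/(10K)$. The event
$\event$ consists of the following conditions on the stage.
\begin{enumerate}[label=(E\arabic*),nosep]
\item Every state rings in every open subinterval of $U$ of length $d$, and none
rings at a point of $Z$. Every line, with $\ell$ denoting its length, satisfies
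$|t-\phi(t)-\ell|\le\min\{\ell/2,w/4\}$ for all $t\in U$.
\item At each ring of the mixer in $U$, the empirical distribution of the
successors of each of the $A$ actions that Algorithm~\ref{alg} can evaluate there
is within $1/G$ of uniform in total variation.\footnote{When $A$ is much larger
than $A/m$, (E2) needs $k\ge d\ln A$ and not only $k\ge d$. We therefore read the
last condition of Assumption~\ref{as} as $k\ge d\ln A$ throughout. Smaller $k$ is
treated separately in the proof of Theorem~\ref{thm:lower}.}
\item Every latch has a reset in every open subinterval of $U$ of length $R$, and
has at most $40\kappa$ resets in $U$.
\item For all $z\in Z$ and all $b$, we have $\alpha_b(z)=\alpha_b(z+g)$ and
$|\alpha_b(z)-z-b\Lambda|\le w/4$. If two arrivals $\alpha_b(z)$ and
$\alpha_{b'}(z')$ are within $3g$ of each other, then they are equal and $b=b'$.
\item No latch has a reset within $2w$ of an arrival.
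\end{enumerate}
\end{definition}

\begin{lemma}[The good event is likely]\label{lem:good}
The event $\event$ depends only on the rings of the stage in
$[\tau-7\Lambda,\tau+7\Lambda]$ and on the samples they carry. For every
$\delta_0>0$ there is a $\kappa$ such that $\Prob(\event)\ge1-\delta_0$ under
Assumption~\ref{as}, uniformly in $\tau$ and $Z$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app}.
\end{proof}

\begin{theorem}[Amplification by one stage]\label{thm:stage}
Let Assumption~\ref{as} hold, and let the stage start in range with arbitrary
incumbents. On $\event$, for each $b\in\{1,2,3\}$ there is a time $\tau_b$ with
$|\tau_b-\tau-b\Lambda|\le\Lambda/2$ at which $y_K$ turns wrong and the function
$y_K(\cdot)/G$ has a drop.
\end{theorem}

\begin{proof}
Let $f_i(t)=1$ if $y_i$ is right at time $t$, and $f_i(t)=0$ otherwise. Let
$\psi_i$ be the map $\phi$ of the private line of $y_i$. By (E1),
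$t-\psi_i(t)\in[D_i/2,3D_i/2]$ on $U$. The look-ahead values of $y_i$ at time $t$
are
\begin{align}
\text{direct: }\ \Delta_i+\gamma y_{i-1}(t),\qquad
\text{detour: }\ \gamma^{D_i+1}y_{i-1}(\psi_i(t)). \label{eq:two}
\end{align}

\emph{Step 1: tracing a value back to the mixer.}
Suppose $[t-2D_i,t]\subseteq U$ and put $t_i\doteq t$. For $l=i,\dots,1$, let
$t_l'$ be the latest ring of $y_l$ at or before $t_l$. Put $t_{l-1}\doteq t_l'$ if
$f_l(t_l)=1$, and $t_{l-1}\doteq\psi_l(t_l')$ otherwise. We call
$(t_0,\dots,t_i)$ the \emph{trace} of $y_i(t)$. It lies in $[t-2D_i,t]$, because
$\sum_{l\le i}(d+3D_l/2)\le2D_i$. By \eqref{eq:two} and Assumption~\ref{as},
\begin{align}
0\le y_0(t_0)+\sum_{l=1}^i\Delta_lf_l(t_l)-y_i(t)\le1/G. \label{eq:trace}
\end{align}
The map $t_l\mapsto t_{l-1}$ is nondecreasing on any interval on which $y_l$ does
not turn wrong, since $\psi_l$ is nondecreasing and $\psi_l(t)\le t$.

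\emph{Step 2: the mixer is close to a step function.}
Let $J\doteq[\tau+\Lambda/4,\tau+7\Lambda/2]$. Write $t^-$ for the latest ring of
the mixer at or before $t$, and define
\[
Y(t)\doteq\tfrac13\textstyle\sum_{b=1}^3X(\phi_b(t^-)).
\]
For $t$ within $d$ of $J$, (E1) gives
$[\phi_b(t^-)-g,\phi_b(t^-)]\subseteq W$. By \eqref{eq:dual}, (E1) and (E4),
$\phi_b$ takes no value in $[z,z+g]$ for any $z\in Z$. Hence
Definition~\ref{def:drop}(i) applies at $\phi_b(t^-)$. The sampling error (E2), the
discount and the replacement of $x$ by $X$ each contribute at most $1/G$, so
$|y_0-Y|\le3/G$ on $J$. Put $\nu\doteq4/G<1/600$. Whenever
$[t-2D_i,t]\subseteq J$, we obtain
\begin{align}
\Big|y_i(t)-Y(t_0)-\sum_{l=1}^i\Delta_lf_l(t_l)\Big|\le\nu. \label{eq:trace2}
\end{align}
By \eqref{eq:dual}, $Y$ can change only at the first ring of the mixer after an
arrival, which comes within time $d$. Call the arrival \emph{falling} if $Y$
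decreases at that ring.

\emph{Step 3: detours look good only just after a falling arrival.}
We claim that
\begin{equation}\label{eq:quiet}
\begin{gathered}
\text{if $[t-2D_i,t]\subseteq J$ contains no falling arrival,}\\
\text{then the direct action of $y_i$ is strictly best at time $t$.}
\end{gathered}
\end{equation}
We use induction on $i$. The traces of $y_{i-1}(\psi_i(t))$ and $y_{i-1}(t)$ lie in
$Q\doteq[t-1.7D_i,t]$. The function $Y$ is nondecreasing on $Q$, since
$d\le0.1D_i$. No latch $y_l$ with $l<i$ turns wrong in $Q$, by induction and
because $2D_l\le0.2D_i$. So these $f_l$ are nondecreasing on $Q$, and by Step 1
each entry of the first trace is at most the corresponding entry of the second.
Now \eqref{eq:trace2} gives $y_{i-1}(\psi_i(t))\le y_{i-1}(t)+2\nu$. Since
$y_{i-1}\ge0$ and $2\nu<\Delta_i$, the claim follows from \eqref{eq:two}.

\emph{Step 4: one wrong turn forces the next.}
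Let $a$ be a falling arrival with $[a-2g,a+g]\subseteq J$, and consider the
interval $[a-g,a+g]$. By (E4), $Y$ has exactly one jump there. It occurs in
$[a,a+d]$ and lowers $Y$ by some $\theta>0$. By (E5), no $f_l$ increases there. By
\eqref{eq:quiet}, $f_l$ can decrease there only during $[a,a+2D_l]$. Define the
initial level and the total fall by
\[
V_i\doteq Y(a-g)+\sum_{l\le i}\Delta_lf_l(a-g),\qquad
P_i(a)\doteq\theta+\sum_{l\le i}\Delta_l\big(f_l(a-g)-f_l(a+g)\big).
\]
For $0\le i<K$ and $t\in[a-3D_{i+1}/2,\,a+g]$, the trace of $y_i(t)$ lies in
$[a-g,a+g]$. Hence \eqref{eq:trace2} gives
\begin{gather}
V_i-P_i(a)-\nu\le y_i(t)\le V_i+\nu, \label{eq:band}\\
y_i(t)\ge V_i-\nu\ \text{ if }t<a,\qquad
y_i(t)\le V_i-P_i(a)+\nu\ \text{ if }t\ge a+4D_i. \label{eq:ends}
\end{gather}
We draw two conclusions.
\begin{enumerate}[label=(\alph*)]
\item \emph{If $y_{i+1}$ turns wrong in $[a,a+g]$, then
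$P_{i+1}(a)\ge2\Delta_{i+1}-2\nu$.} At the time $t$ of the turn, \eqref{eq:two}
gives $y_i(\psi_{i+1}(t))-y_i(t)>\Delta_{i+1}$. So
$P_i(a)\ge\Delta_{i+1}-2\nu$ by \eqref{eq:band}, and
$P_{i+1}(a)=P_i(a)+\Delta_{i+1}$.
\item \emph{If $P_i(a)>\Delta_{i+1}+3\nu$, then $y_{i+1}$ is wrong at time $a+g$.}
By (E1), $y_{i+1}$ rings at some $t\in(a+4D_i,a+5D_i)$. This ring is not a reset,
so it evaluates a detour. Also $\psi_{i+1}(t)\le t-5D_i<a$. By \eqref{eq:ends}, the
detour is worth at least $V_i-\nu-1/G$. The direct action is worth at most
$\Delta_{i+1}+V_i-P_i(a)+\nu$, which is less. So the latch is wrong after this
ring, and by (E5) it stays wrong until $a+g$.
\end{enumerate}
Since $\Delta_i/2\ge1/40>5\nu$, we have $2\Delta_i-2\nu>\Delta_{i+1}+3\nu$.
Together, (a) and (b) therefore show that for $1\le i<K$,
\begin{align}
\text{if $y_i$ turns wrong in $[a,a+g]$, then $y_{i+1}$ is wrong at time $a+g$.}
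\label{eq:next}
\end{align}

\emph{Step 5: the last latch turns wrong.}
Fix $b$ and let $a_0\doteq\alpha_b(\tau)$. Consider the rings of the mixer just
before and just after $a_0$. By \eqref{eq:dual}, their images under $\phi_b$ lie on
opposite sides of $\tau$. By (E1) and (E4), both images are within
$w/2+d\le w$ of $\tau$. The other two long lines have no arrival between these
rings. By Definition~\ref{def:drop}(ii), $a_0$ is thus a falling arrival with
$P_0(a_0)\ge\frac1{10}>\Delta_1+3\nu$. By (b), $y_1$ is wrong at time $a_0+g$.

A latch that is wrong at this point may have turned wrong at an earlier arrival.
In that case we follow the earlier arrival. Precisely, suppose that
$a_{i-1}\in[a_0-(i-1)R,a_0]$ is an arrival and that $y_i$ is wrong at time
$a_{i-1}+g$. By (E3), $y_i$ has a reset in $(a_{i-1}+g-R,\,a_{i-1}+g)$. By (E5) and
\eqref{eq:quiet}, it is right after that reset. So it turns wrong at a later time
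$t\le a_{i-1}+g$. By \eqref{eq:quiet}, there is a falling arrival
$a_i\in[t-g,t]$. We have $a_i\ge a_{i-1}-R$, and (E4) gives $a_i\le a_{i-1}$. If
$i<K$, then \eqref{eq:next} shows that $y_{i+1}$ is wrong at time $a_i+g$, and the
induction continues. All intervals used lie in $J$, because $KR=\Lambda/10$.

We conclude that $y_K$ turns wrong at a time $\tau_b\in[a_K,a_K+g]$, and
$|\tau_b-\tau-b\Lambda|\le\Lambda/10+g+w/4\le\Lambda/2$.

\emph{Step 6: this turn is a drop.}
Take $X'\doteq G^{-1}\sum_i\Delta_if_i$ on
$[\tau_b-3\Lambda,\tau_b+3\Lambda]\subseteq U$. Each $f_i$ increases only at
resets, so (E3) allows $X'$ at most $M$ jumps. Suppose that $X'$ is constant on
$[t-g,t]$. Then so is every $f_i$, because no two clocks ring together. From
\eqref{eq:trace} and $y_0\in[0,1]$ we get $|y_K(t)/G-X'(t)|\le1/G$. By (E5), there
is no reset within $w$ of $\tau_b$, so $X'$ is nonincreasing on
$[\tau_b-w,\tau_b+w]$. At $\tau_b$ it jumps down by $\Delta_K/G\ge\frac3{10}$.
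\end{proof}

\begin{remark}
The latches enlarge a fall but spread it over a time of up to $g$. The long lines
of the next stage make it sudden again, because two changes that enter a long line
close together usually leave it at the same instant; this is the first part of
(E4). The random order of updates is thus what allows every stage to use the same
delays.
\end{remark}

\section{Sample complexity}\label{sec:complexity}
A stage fails with a small constant probability, so a single drop would not
survive many stages. It survives because it multiplies. We use the standard method
of comparison with oriented percolation, in the following form. A family of events
indexed by $\mathbb Z$ is \emph{$16$-dependent} if any two subfamilies whose index
sets are more than $16$ apart are independent.

\begin{lemma}[Percolation; \citealp{durrett,lss}]\label{lem:perc}
There are absolute constants $\delta_0,c_0>0$ and numbers $\rho_{N,i}\ge0$, with
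$\sum_{i=0}^N\rho_{N,i}\ge c_0N$ for all $N\ge1$, such that the following holds.
Let $(\F_j)$ be a filtration and let $\xi_j\subseteq\mathbb Z$ be
$\F_j$-measurable, with $0\in\xi_0$. Suppose that, given $\F_{j-1}$, the events
$\event_{j,i}\in\F_j$, $i\in\mathbb Z$, are $16$-dependent and each has probability
at least $1-\delta_0$. Suppose also that $i\in\xi_{j-1}$ and $\event_{j,i}$
together imply $i,i+1\in\xi_j$. Then $\Prob(i\in\xi_N\mid\F_0)\ge\rho_{N,i}$.
\end{lemma}
\begin{proof}
Appendix~\ref{app} derives this from the two cited results.
\end{proof}

We now fix $\kappa$ by applying Lemma~\ref{lem:good} with this $\delta_0$. Let
\begin{align}
N\doteq\Big\lceil\frac{\ln(2k)}{\ln G}\Big\rceil,\qquad h_j\doteq G^{j-N},\qquad
\beta\doteq\gamma-h_0,\qquad t_*\doteq20N\Lambda,\qquad\mu\doteq\frac1{10t_*}.
\end{align}

\begin{definition}[Cascade]
The \emph{cascade} is an MDP with a terminal state, a \emph{prize} state, a
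\emph{source} $o_0$ and $N$ stages. All actions at the prize have reward $1$ and
lead to the terminal state. At the source, $A-1$ \emph{safe} actions have reward
$\beta$ and lead to the terminal state. The remaining, direct action has reward
$0$. It leads to the terminal state with probability $\zeta$ and to the prize
otherwise, where $1-(1-\zeta)^k=\mu$. For $j=1,\dots,N$, stage $j$ has scale
$h_{j-1}$ and baseline $\beta$. It reads $o_{j-1}$, and its output is $o_j$.
\end{definition}

The cascade has at most $7N\Lambda$ states, and its rewards lie in $[0,1]$. We have
$v^*\ge\beta$ at the source, and hence throughout the stages. With respect to
$v^*$, a detour at $o_N$ is therefore worse than the direct action by at least
$h_{N-1}\Delta_K\ge\frac3{10}$. So the policy is not $\frac14$-optimal while $o_N$
is wrong.

\begin{lemma}[The cascade keeps failing]\label{lem:cascade}
There is an absolute constant $c_1>0$ such that, under Assumption~\ref{as}, for
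every $\pi_0$ and every $t\ge2t_*$, the latch $o_N$ is wrong at time $t$ with
probability at least $c_1$.
\end{lemma}
\begin{proof}
Call a ring of the source a \emph{miss} if one of the $k$ successors it carries for
the direct action is terminal. Misses form a Poisson process of rate $\mu$. Once
the prize has value $1$, the estimate for the direct action is $\gamma$, except at
a miss. At a miss it is at most $\gamma-\gamma/k$, which is less than $\beta$
because $h_0\le1/(2k)$. As for a latch, a reset of the source is a ring whose
subset contains the direct action.

\emph{Getting in range.} Order the states so that each comes after its other
successors. The time needed for them to ring in this order has mean at most
$7N\Lambda=0.35\,t_*$. So with probability at least $1-0.35-0.1>\frac12$, they ring
in this order during $[t-2t_*,t-t_*]$ and no miss occurs in that interval. By
induction along the order, at time $t-t_*$ the prize then has value $1$, the source
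has value $\beta$ or $\gamma$, and every stage is in range. Condition on any such
configuration, and rename $[t-t_*,t]$ as $[0,t_*]$.

\emph{One drop at the source.} Condition on there being exactly one miss in
$[0,t_*]$, at a time $\tau\in[7\Lambda,t_*-\Lambda]$. Delete all misses after
$t_*$, which changes nothing up to time $t_*$. With probability at least $\frac12$,
the source has a reset in $[\tau-\Lambda,\tau-w]$ and none in $[\tau,\tau+w]$. Its
value is then $\gamma$ on $[\tau-w,\tau)$ and $\beta$ on $[\tau,\tau+w]$. It always
lies in $\{\beta,\gamma\}$ and changes at most four times. In the units of stage 1,
this is a $\{0,1\}$-valued input $x$ with a drop at $\tau$, witnessed by $X=x$.

\emph{Spreading.} Let $\F_j$ be generated by the rings and samples of the source
and of stages $1,\dots,j$. The whole input of stage $j$ is
$\F_{j-1}$-measurable, and the rings of stage $j$ are independent of $\F_{j-1}$.
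Let $I_{j,i}$ be the closed interval of radius $\Lambda$ centred at
$\tau+(i+3j/2)\Lambda$. Put $\xi_0\doteq\{0\}$. For $j\ge1$, let $\xi_j$ be the set
of $i\in\{0,\dots,j\}$ such that, at some time in $I_{j,i}$, the latch $o_j$ turns
wrong and $(v(o_j)-\beta)/h_j$ has a drop witnessed by the function $X'$ of Step 6.

For $i\in\xi_{j-1}$, let $\event_{j,i}$ be the good event of stage $j$ for the first
such drop in $I_{j-1,i}$, or for the drop at $\tau$ if $j=1$. For other $i$, let it
be the sure event. By Lemma~\ref{lem:good}, given $\F_{j-1}$ these events are
$16$-dependent and have probability at least $1-\delta_0$. If $i\in\xi_{j-1}$ and
$\event_{j,i}$ occurs, Theorem~\ref{thm:stage} gives $i,i+1\in\xi_j$. Here we use
$b=1,2$ if the drop is in the right half of $I_{j-1,i}$, and $b=2,3$ otherwise. By
Lemma~\ref{lem:perc}, $o_N$ turns wrong during $I_{N,i}$ with probability at least
$\rho_{N,i}$.

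\emph{Hitting the given time.} For $i=0,\dots,N$, consider the times $\tau$ with
$\tau+(i+3N/2)\Lambda\in(t_*-2\Lambda,t_*-\Lambda]$. They form $N+1$ disjoint
intervals of length $\Lambda$ inside $[7\Lambda,t_*-\Lambda]$, and on the $i$th of
them $I_{N,i}\subseteq[t_*-3\Lambda,t_*]$. A single miss at $\tau$ has density
$\mu e^{-\mu t_*}$. Integrating over $\tau$ shows that $o_N$ is wrong at some time
in $[t_*-3\Lambda,t_*]$ with probability at least
\[
\tfrac12\,\mu e^{-\mu t_*}\Lambda\sum_{i=0}^N\rho_{N,i}\ge\frac{c_0}{500}.
\]
This bound is no longer conditional on the misses, so we may apply the strong
Markov property at the first such time. With probability
$e^{-3\eta\Lambda}\ge e^{-6\kappa}$, the latch has no reset in the next $3\Lambda$
time units, and it is then still wrong at $t_*$. We can take
$c_1=c_0e^{-6\kappa}/1000$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
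There is an absolute constant $C$ with the following property. Let $k\ge1$ and
$\delta\in(0,\frac12]$, and suppose that
\begin{align}
\frac Am\ge C,\qquad H\ge C\,\frac Am,\qquad
S\ge C\,\frac Am\ln(2k)\ln\frac1\delta .
\end{align}
Then there is an MDP with $S$ states, $A$ actions and horizon $H$, with no cycles
except at absorbing states, on which Algorithm~\ref{alg} satisfies
\begin{align}
\Prob\big(\pi_n\text{ is $\tfrac14$-optimal}\big)\le\delta \label{eq:fail}
\end{align}
in both of the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item for every $\pi_0$ and every $n\ge C(SA/m)\ln(2k)$;
\item for every $n\ge0$, if $\ln(2k)\le H/C$ and $\pi_0$ takes the first action
everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
We first treat continuous time, using one component for late times and another for
early times.

\emph{Late times.} If $k\ge d\ln A$, we use the cascade. By
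Lemma~\ref{lem:cascade}, at each time $t\ge2t_*$ its policy fails to be
$\frac14$-optimal with probability at least $c_1$.

If $d\le k<d\ln A$, we use the cascade with one change to the mixers. Only the
first action of a mixer keeps its transition. The other $A-1$ actions have reward
$0$, with no baseline added, and lead to the terminal state. The first action
always has a positive estimate, because its reward is $(1-\gamma)\beta>0$, and the
others have estimate $0$. So from the first ring at which it is sampled, the first
action remains the incumbent and alone determines the value of the mixer. Condition
(E2) is then needed for this one action only, and $k\ge d$ suffices for it
(Appendix~\ref{app}). In the step ``Getting in range'' we now wait, at each mixer,
for a ring that samples the first action. This adds
$N/\eta\le N\Lambda/10$ to the mean waiting time, and the probability there remains
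above $\frac12$. The rest of the proof of Lemma~\ref{lem:cascade} is unchanged.

If $k<d$, no amplification is needed. Take a state at which $A-1$ actions have
reward $1$ and lead to a terminal state. The last action has reward $0$. It leads
with probability $1/(4k)$ to an absorbing state with reward $1$, and otherwise to
the terminal state. Its true value is $\gamma H/(4k)\ge2$. Fix $t\ge1$. With
probability at least $(1-e^{-1})\cdot\frac34\cdot(1-1/A)\ge\frac25$, the state has
rung by time $t$, its latest ring carried only terminal successors for the last
action, and the subset at that ring contained another action. The incumbent then
loses at least $1$. We may assume $c_1\le\frac25$.

\emph{Early times.} Let $\ell\doteq\lceil4\eta t_*\rceil=O(\ln(2k))$. Take a
terminal state, a prize state $u_0$ and states $u_1,\dots,u_\ell$ with zero rewards.
At $u_i$, the last action leads to $u_{i-1}$ and all others lead to the terminal
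state. In case (ii) we have $\ell\le H/2$, so
$v^*(u_\ell)=\gamma^\ell\ge\frac12$. The state $u_i$ keeps its first action and the
value $0$ until its last action is sampled at a time when $u_{i-1}$ has positive
value. Hence $u_\ell$ keeps its first action for a time that dominates
$\mathrm{Gamma}(\ell)/\eta$. This exceeds $2t_*$ with probability at least
$\Prob(\mathrm{Gamma}(\ell)>\ell/2)\ge\frac12$.

\emph{Repetition.} Take $\lceil\ln(4/\delta)/c_1\rceil$ disjoint copies of both
components. They evolve independently. So the policy is $\frac14$-optimal with
probability at most $\delta/4$ at each time $t\ge2t_*$, and in case (ii) at each
time $t\ge0$. For large $C$, the copies have $S'\le S/2$ states in total and
$2t_*\le C(A/m)\ln(2k)$. Add isolated terminal states to reach $S$ states.

\emph{Iteration counts.} The case $n=0$ is the case $t=0$. Let $n\ge1$ and
$q\doteq S'/S\le\frac12$. The number of updates to the copies is binomial with
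parameters $(n,q)$ after $n$ iterations. It is Poisson with mean $nq$ at time
$t=n/S$. Given this number, the policy on the copies has the same law in the two
models. Write $P_\lambda$ for the Poisson mass function with mean $\lambda$.
Stirling's formula gives $P_\lambda\le\lambda^{-1/2}$ and $P_n(n)\ge1/(e\sqrt n)$,
so
\[
\binom nj q^j(1-q)^{n-j}=P_{nq}(j)\,\frac{P_{n(1-q)}(n-j)}{P_n(n)}\le4P_{nq}(j).
\]
The probability in \eqref{eq:fail} is therefore at most four times the
corresponding probability at time $n/S$.
\end{proof}

\begin{remark}
By relabelling actions, case (ii) covers any $\pi_0$ that is fixed before the MDP.
Case (i) applies even when $\pi_0$ is optimal.
\end{remark}

\begin{remark}
The failure in Lemma~\ref{lem:cascade} is caused by a single inaccurate look-ahead
at the source. The proof is unchanged if every other look-ahead is exact. It thus
shows that, at fixed $A$, $m$ and $\gamma$, DAVI can amplify one error by a factor
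$G^N=e^{\Omega(S)}$.
\end{remark}

The next theorem shows that errors cannot grow faster than exponentially in the
number of sweeps.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$, $l\doteq\lceil H\ln(2H/\epsilon)\rceil$ and
$n_*\doteq l\lceil(SA/m)\ln(3Sl/\delta)\rceil$. There is a $k_0$ with
$\ln k_0=O\big((A^2/m)\,l\ln(3Sl/\delta)\big)$ such that, for every $k\ge k_0$,
every MDP and every $\pi_0$, the policy $\pi_{n_*}$ is $\epsilon$-optimal with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\sigma\doteq\epsilon\delta e^{-An_*/S}/(40SH)$ and
$k_0\doteq\lceil(H/\sigma)^2\ln(6(m+1)n_*/\delta)\rceil$. All values lie in
$[0,H]$. By Hoeffding's inequality, with probability at least $1-\delta/3$ every
estimate in the first $n_*$ iterations has error at most $\sigma$. Assume this.

Let $e_n\doteq(v_n(s_n)-v_{n+1}(s_n))^+$ be the decrease at iteration $n$, and let
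$\Phi\doteq\sum_{n<n_*}e_n$. For every $s$ and every $n\le n_*$,
\begin{align}
v_n(s)-L^{v_n}(s,\pi_n(s))\le\sigma+\sum_{u<n}p(s_u|s,\pi_n(s))\,e_u .
\label{eq:res}
\end{align}
Indeed, the left side is at most $0$ if $s$ has never been updated. Otherwise
$v_n(s)$ was within $\sigma$ of the look-ahead value of $\pi_n(s)$ when it was
computed, and the sum bounds how far that look-ahead value has fallen since.
Because the incumbent is always evaluated, \eqref{eq:res} gives
$e_n\le2\sigma+\sum_{u<n}\sum_ap(s_u|s_n,a)e_u$. By induction,
$e_n\le2\sigma B_n(s_n)$, where
\[
B_n(s)\doteq1+\sum_{u<n}\sum_ap(s_u|s,a)B_u(s_u).
\]
The variable $B_n(s)$ depends only on $s_0,\dots,s_{n-1}$, and a second induction
gives $\E B_n(s)=(1+A/S)^n$. By Markov's inequality,
$\Phi\le6\sigma Se^{An_*/S}/\delta$ outside an event of probability $\delta/3$.

The rest adapts the argument for Theorem 2 of \citet{tian}. Split the run into $l$
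equal rounds. With probability at least $1-\delta/3$, every pair $(s,\pi^*(s))$ is
sampled in every round. No value falls by more than $\Phi$ in total. Hence a round
that starts from $v$ ends with values at least $T_{\pi^*}v-\sigma-2\Phi$, and so
$v_{n_*}\ge v^*-\gamma^lH-(\sigma+2\Phi)H$. From \eqref{eq:res} we also get
$v_{\pi_{n_*}}\ge v_{n_*}-(\sigma+\Phi)H$. Altogether,
\begin{align}
v^*-v_{\pi_{n_*}}\le\gamma^lH+(2\sigma+3\Phi)H, \label{eq:loss}
\end{align}
and each of the two terms is at most $\epsilon/2$.
\end{proof}

\begin{corollary}[Samples per look-ahead]
Fix $A$ and $m$ with $A/m\ge C$, and let $\pi_0$ take the first action everywhere.
Let $k^*$ be the least $k$ with the following property: on every MDP with $S$
states and horizon $H$, there is an $n$ for which $\pi_n$ is $\frac14$-optimal with
probability at least $\frac34$. If $H\to\infty$ with $2HA/m\le S\le H^{10}$, then
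\[
e^{\Omega(H)}\le k^*\le e^{O(H\ln^2H)}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower}(ii) and Theorem~\ref{thm:upper} with
$\epsilon=\delta=\frac14$.
\end{proof}

\begin{table}[h]
\caption{Successor samples per look-ahead for a $\frac14$-optimal policy}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Samples & Reference\\
\midrule
Asynchronous VI ($m=A$) & $\tilde O(H^6)$ suffice & Standard\\
DAVI, decreases rejected & $\tilde O(H^4)$ suffice & As in \citet{zeng}\\
DAVI, $A/m\ge C$ & $\exp(\Omega(H))$ are necessary & Theorem~\ref{thm:lower}\\
DAVI & $\exp(\tilde O(A^2H/m))$ suffice & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares DAVI with its two nearest neighbours. When $m=A$, the
incumbent does not affect the values, and errors of size $\sigma$ cause the usual
loss of $O(H^2\sigma)$. When DAVI discards every update that would lower a value,
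\eqref{eq:loss} holds with $\Phi=0$, and the loss is $O(H\sigma)$. In both cases
$\sigma=\tilde O(H/\sqrt k)$, which gives the first two rows. Sampling actions
alone is also harmless \citep{tian}. The exponential cost appears when actions and
successors are both sampled and values are allowed to fall.

\section{Conclusion}
The guarantee for DAVI rests on the monotonicity of its iterates, and we have shown
that an exponentially small violation of monotonicity can destroy it. Substituting
sampled successors into DAVI requires a sample size exponential in the horizon. For
fixed $A$ and polynomially many states, our bounds determine the exponent up to
logarithmic factors. An efficient version that samples all three loops therefore
needs a further ingredient, such as rejecting decreases.

The lower bound has limits. The constant $C$ is very large, and we make no claim
about typical MDPs. The hard MDP depends on $k$. The result concerns fresh samples
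and a number of iterations that does not depend on the random course of the run.
We do not know whether exponential amplification occurs when $m$ is a large
fraction of $A$, for example when $A=2$ and $m=1$. The correct dependence of the
exponent on $A$ is also open.

\appendix
\section{Auxiliary proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Condition (E1) looks back at most $3\Lambda+w/4$ from $U$, and (E4) confines the
arrivals and their $2w$-neighbourhoods to $U$. This gives the first assertion.

For (E3), divide $U$ into $200K$ intervals of length $R/2$. A given latch has no
reset in a given one of them with probability at most $e^{-\kappa/(20K)}$. Its
number of resets in $U$ is Poisson with mean at most $20\kappa$. By Chebyshev's
inequality and a union bound, (E3) fails with probability at most
$K\big(200Ke^{-\kappa/(20K)}+1/(20\kappa)\big)$. Choose $\kappa\ge10$ so that this
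is at most $\delta_0/2$. This also fixes $M$. It remains to show that each other
condition fails with probability $o(1)$ as $\Lambda\to\infty$, uniformly in $\tau$
and $Z$.

For (E1), there are $O(\Lambda)$ states, and each has no ring in a given interval
of length $d/2$ with probability $e^{-d/2}$. For a line of length $\ell$ and a fixed
$z$, the Chernoff bound for $\mathrm{Gamma}(\ell)$ gives
\[
\Prob\big(|\alpha(z)-z-\ell|>\min\{\ell/2,w/4\}-1\big)\le e^{-\Omega(d)},
\]
because $\ell\ge d$ and $w^2/\Lambda\ge d$. Take a union bound over $O(\Lambda)$
intervals and over the integers $z\in[\tau-7\Lambda,\tau+7\Lambda]$. By
\eqref{eq:dual}, these bounds on $\alpha$ imply the required bound on $\phi$ at
every $t\in U$. Since $d\ge\ln^2\Lambda$, the failure probability is $o(1)$. Almost
surely no ring falls on the finite set $Z$.

For (E2), the mixer rings $10\Lambda$ times in $U$ on average. By Hoeffding's
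inequality, a given action violates the condition at a given ring with probability
$O(e^{-\Omega(k)})$. The total is $O(\Lambda Ae^{-\Omega(k)})=o(1)$ when
$k\ge d\ln A$. If only one action has to satisfy the condition, the total is
$O(\Lambda e^{-\Omega(k)})=o(1)$ already for $k\ge d$.

For (E4), the bound $|\alpha_b(z)-z-b\Lambda|\le w/4$ follows from the same
Chernoff bound. Next fix a long line of length $\ell$ and two times $z<z'$. Let
$z_i\le z_i'$ be the rings of $u_i$ used to define $\alpha(z)$ and $\alpha(z')$,
with $z_0=z$ and $z_0'=z'$. Once $z_i=z_i'$, the two sequences stay together. Given
$z_{i-1}<z'_{i-1}$, construct the clock of $u_i$ from one Poisson process up to
time $z'_{i-1}$ and from an independent one afterwards. Let $E_i$ be the waiting
time from $z_{i-1}$ in the first process, and $E_i'$ the waiting time from
$z'_{i-1}$ in the second. Then $z_i'=z'_{i-1}+E_i'$, and either
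$z_i=z_{i-1}+E_i$ or $z_i=z_i'$. After the sequences meet, let $E_i$ and $E_i'$ be
fresh exponential variables. All these variables are independent exponentials. Put
$\Sigma_i\doteq\sum_{l\le i}(E_l'-E_l)$. On the event $\alpha(z)\ne\alpha(z')$,
\[
z'-z+\Sigma_i>0\ \text{ for all }i\le\ell,\qquad
\alpha(z')-\alpha(z)=z'-z+\Sigma_\ell .
\]
Taking $z'=z+g$ gives
$\Prob(\alpha(z)\ne\alpha(z+g))\le\Prob(\min_{i\le\ell}\Sigma_i>-g)$. This is
$o(1)$ by Donsker's theorem, since $g=o(\sqrt\Lambda)$. The density of
$\mathrm{Gamma}(\ell)$ is $O(\ell^{-1/2})$, and hence so is that of $\Sigma_\ell$.
Therefore $\Prob(0<\alpha(z')-\alpha(z)\le3g)=O(g/\sqrt\Lambda)$ for all $z<z'$.
Arrivals on different long lines are independent, so they too are within $3g$ of
each other with probability $O(g/\sqrt\Lambda)$. A union bound over at most
$(3M)^2$ pairs completes (E4).

For (E5), the resets are independent of the long lines. The failure probability is
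therefore at most $3M\cdot K\eta\cdot4w=O(\Lambda^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perc}]
In oriented bond percolation with parameter $q$, each of the bonds
$(j-1,i)\to(j,i)$ and $(j-1,i)\to(j,i+1)$ is open independently with probability
$q$. Let $\tilde\xi_N$ be the set of $i$ such that an open path leads from $(0,0)$
to $(N,i)$. We use two published facts.
\begin{enumerate}[nosep]
\item The critical parameter is less than one. Above it, the event that every
$\tilde\xi_N$ is nonempty has positive probability, and on that event
$|\tilde\xi_N|/N$ converges almost surely to a positive constant
\citep[Sections 10 and 13]{durrett}.
\item For every $q'<1$ there is a $\delta_0>0$ such that the indicators of any
$16$-dependent family of events on $\mathbb Z$, each of probability at least
$1-\delta_0$, stochastically dominate independent Bernoulli variables with mean
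$q'$ \citep[Theorem 0.0]{lss}.
\end{enumerate}
Fix a supercritical $q<1$ and put $\rho_{N,i}\doteq\Prob(i\in\tilde\xi_N)$. By the
first fact and Fatou's lemma, $\liminf_N\E|\tilde\xi_N|/N>0$. Every term of this
sequence is positive, so $\sum_i\rho_{N,i}=\E|\tilde\xi_N|\ge c_0N$ for some
$c_0>0$.

Apply the second fact with $q'=1-(1-q)^2$, conditionally on the past, for
$j=1,2,\dots$ in turn. This couples the events with the percolation so that
$\event_{j,i}$ occurs whenever at least one bond out of $(j-1,i)$ is open. The
bonds into row $j$ are independent of $\F_{j-1}$ and of the earlier bonds.
Induction on $j$ now gives $\tilde\xi_j\subseteq\xi_j$.
\end{proof}

\end{document}
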